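\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Capacity Region and the Critical Edges of\\ Outerplanar Index Coding Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Index coding is studied for directed side information graphs whose underlying undirected graph is outerplanar. The capacity region of every such problem, over all linear and nonlinear codes, is characterized by a linear program with $O(n)$ variables and constraints, where $n$ is the number of messages. The region is achieved by a vector linear code that shares time among the unicycles (chordless directed cycles) and makes a further saving at each junction, namely, each triple of unicycles that meet pairwise but have no common node. It follows that an edge of an outerplanar problem is critical if and only if it belongs to a unicycle, whether or not the maximal acyclic induced subgraph bound is tight. This equivalence can fail once a single edge is added to an outerplanar graph.
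\end{abstract}

\section{Introduction}

In the index coding problem of Birk and Kol \cite{BK}, a server holds $n$ messages $x_j\in\{0,1\}^{t_j}$ and broadcasts one index to $n$ receivers. Receiver $j$ wants $x_j$ and already has the messages indexed by $A_j\subseteq[1:n]\setminus\{j\}$. The side information graph $G=(V,E)$ has $V=[1:n]$ and an edge $i\to j$ for each $i\in A_j$. A $(t_1,\ldots,t_n,r)$ index code maps the messages to an $r$-bit index from which every receiver, using its side information, recovers its message without error. A nonnegative tuple $(R_1,\ldots,R_n)$ is \emph{achievable} if some code has $R_j\le t_j/r$ for all $j$. The \emph{capacity region} is the closure of the set of achievable tuples.

Tahmasbi, Shahrasbi, and Gohari \cite{TSG} asked which side information can be discarded at no cost.

\begin{definition}
An edge is \emph{critical} if deleting it makes the capacity region strictly smaller.
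\end{definition}

Arbabjolfaei and Kim \cite{AK} approached this question through the following notion.

\begin{definition}
A set $C\subseteq V$ is a \emph{unicycle} if the edges of the induced subgraph $G|_C$ form a single directed cycle through all of $C$. These edges are said to belong to $C$.
\end{definition}

Equivalently, the unicycles are the minimal node sets that contain a directed cycle. They therefore carry the same information as the maximal acyclic induced subgraph (MAIS) outer bound \cite{BBJK}, which requires $\sum_{j\in S}R_j\le1$ whenever $G|_S$ is acyclic.

\begin{proposition}[Arbabjolfaei and Kim \cite{AK}]\label{prop:AK}
An edge that belongs to a unicycle is critical. Any other edge is noncritical, provided that the MAIS bound is tight once that edge is deleted.
\end{proposition}

The proviso cannot be dropped, as a five-node example in \cite{AK} shows, and the MAIS bound is loose even for the bidirectional pentagon \cite{BKL}. The family for which \cite{AK} gives a complete answer is the ring, $A_j\subseteq\{j-1,j+1\}$, where the proviso always holds. Where it fails, the capacity region itself is usually unknown. For general graphs, even deciding whether the broadcast rate is below a given integer is undecidable \cite{Undec}.

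In this paper, we determine both the capacity region and the critical edges when the underlying undirected graph is \emph{outerplanar}, that is, when the nodes can be placed on a circle so that no two edges cross. Each adjacent pair may be joined in one direction or in both. For these problems we show the following.
\begin{enumerate}
\item The capacity region is given by an explicit linear program of size $O(n)$ and is achieved by vector linear codes (Theorem~\ref{thm:cap}).
\item The capacity region depends only on the node sets of the unicycles. Hence the unicycle condition is necessary and sufficient for criticality, with no proviso (Theorem~\ref{thm:crit}).
\end{enumerate}

Earlier exact results on outerplanar graphs restrict the codes or the graphs. Berliner and Langberg \cite{BL} showed that clique covering is optimal among scalar linear codes on undirected outerplanar graphs. Algorithms for the minrank, the optimal scalar linear length, have also been given for graphs with tree structures and for graphs of low treewidth \cite{DC,TW}. For arbitrary codes, Blasiak, Kleinberg, and Lubetzky \cite{BKL} found the broadcast rate of undirected cycles, and Mazumdar, McGregor, and Vorotnikova \cite{MMV} found it for certain undirected cycles with chords. Yu and Neely \cite{YN} proved that cycle codes are optimal when the bipartite graph of messages and receivers is planar, a condition that the bidirectional triangle already violates.

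With one-way edges and unequal rates, neither cliques, nor cycles, nor time sharing among scalar codes is enough (Example~\ref{ex:six}). Our code starts from the fact that three pairwise intersecting cycles with no common node can save two transmissions, which is due to Ong \cite{Ong}; see also \cite{TOJ}. The new ingredient is a way to attach many such structures to one cycle in fractional amounts. The converse uses only Shannon inequalities, as in \cite{BKL,MMV}, and builds them by induction over the faces.

The rest of the paper is arranged as follows. Section~\ref{sec:cap} states the capacity region, and Section~\ref{sec:crit} derives the criticality theorem. Section~\ref{sec:ach} gives the code. Section~\ref{sec:conv} reduces the converse to an entropy inequality, which is proved in the Appendix. We write $y(S)=\sum_{j\in S}y_j$ and $t^+=\max\{t,0\}$.

\section{The Capacity Region}\label{sec:cap}

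\begin{definition}
A \emph{junction} is a set $J$ of three unicycles that intersect pairwise but have no node in common. We write $T_J$ for the set of nodes that lie in two of them.
\end{definition}

\begin{theorem}\label{thm:cap}
Let $G$ be outerplanar. Its capacity region consists of the nonnegative tuples $(R_1,\ldots,R_n)$ for which there are nonnegative numbers $s_j$, $f_C$, and $g_J$, indexed by the nodes, the unicycles, and the junctions, such that
\begin{align}
R_j\le s_j+\sum_{C\ni j}f_C-\sum_{J:\,j\in T_J}g_J,&\qquad j\in V,\label{eq:rate}\\
\sum_j s_j+\sum_C(|C|-1)f_C-2\sum_J g_J\le 1,&\label{eq:length}\\
\sum_{J:\,C\in J,\ j\in T_J}g_J\le f_C,&\qquad\text{for every unicycle $C$ and every } j\in C.\label{eq:match}
\end{align}
Vector linear codes achieve this region.
\end{theorem}

We first describe the unicycles and junctions geometrically. Assume $n\ge3$, adding isolated nodes if necessary, and fix a drawing on a circle with straight noncrossing edges. An adjacent pair of nodes is a \emph{link}, and is either \emph{one-way} or \emph{bidirectional}. The links cut the inscribed $n$-gon into convex \emph{faces}, whose adjacency graph is a tree. A face is \emph{directed} if its sides are one-way links that form a directed cycle.

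\begin{lemma}\label{lem:geom}
The unicycles of an outerplanar graph are its bidirectional links and its directed faces. For each junction $J$, the set $T_J$ is a triangular face, and the three members of $J$ meet $T_J$ exactly in its three sides. Conversely, if each side of a triangular face $T$ lies in a unicycle other than $T$, then these unicycles form a junction.
\end{lemma}

\begin{IEEEproof}
A unicycle with at least three nodes is a chordless cycle of one-way links, and hence bounds a face. This gives the first statement.

Let $J=\{C_1,C_2,C_3\}$, and pick $i\in C_2\cap C_3$, $j\in C_1\cap C_3$, and $k\in C_1\cap C_2$. These nodes are distinct, and $i\notin C_1$. If $C_1$ is a face, then $i$ lies beyond one of its sides, and a unicycle through $i$ can meet $C_1$ only in the endpoints of that side. So this side is $\{j,k\}$. If $C_1$ is a link, it equals $\{j,k\}$. In both cases $C_1\cap C_2=\{k\}$ and $C_1\cap C_3=\{j\}$. By symmetry, $T_J=\{i,j,k\}$ is a triangle of links, and thus a face.

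For the converse, the three unicycles lie in the three closed arcs of the circle cut off by the sides of $T$. These arcs have no common point.
\end{IEEEproof}

A side of a triangle $T$ lies in at most one unicycle other than $T$, so $T_J$ determines $J$. The system \eqref{eq:rate}--\eqref{eq:match} therefore has $O(n)$ variables and constraints.

\begin{example}\label{ex:six}
Take the bidirectional hexagon $1,2,\ldots,6$ and add the one-way edges $1\to3\to5\to1$. The unicycles are the six sides and $\Delta=\{1,3,5\}$. There are three junctions, with triangles $\{1,2,3\}$, $\{3,4,5\}$, and $\{5,6,1\}$. Taking $f_\Delta=1/2$ and all other $f_C$ and $g_J$ equal to $1/4$ achieves
\[
(R_1,\ldots,R_6)=\bigl(\tfrac12,\tfrac14,\tfrac12,\tfrac14,\tfrac12,\tfrac14\bigr),
\]
with sum rate $9/4$. On the other hand, \eqref{eq:rate} and \eqref{eq:length} give $\sum_jR_j\le2+\sum_Jg_J-f_\Delta$. If any node is deleted, at most two junctions remain, and \eqref{eq:match} then bounds the sum rate by $2$. Equal rates on all six nodes also sum to at most $2$, since $\{2,4,6\}$ is acyclic. Thus the displayed tuple cannot be reached by time sharing among codes whose active messages have equal lengths, such as scalar codes on induced subgraphs.
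\end{example}

Setting $g_J=0$ in Theorem~\ref{thm:cap} gives time sharing among the usual cycle codes.

\begin{corollary}
Time sharing among cycle codes achieves the capacity region of an outerplanar problem if and only if it has no junction.
\end{corollary}

\begin{IEEEproof}
Sufficiency is immediate. Let $J$ be a junction and $S$ the union of its members. Giving $J$ and its members the weight $1/(|S|-2)$ achieves the rate $1/(|S|-2)$ at every node of $S$. Put $y_j=1/2$ on $T_J$, $y_j=0$ on $S\setminus T_J$, and $y_j=1$ elsewhere. The only unicycles inside $S$ are the members of $J$ and possibly $T_J$, so $y(C)\ge1$ for every unicycle $C$. When all $g_J$ vanish, \eqref{eq:rate} and \eqref{eq:length} therefore imply $\sum_j(1-y_j)R_j\le1$. For the tuple above, this sum is $(|S|-3/2)/(|S|-2)>1$.
\end{IEEEproof}

\section{The Unicycle Necessary and Sufficient Condition}\label{sec:crit}

\begin{theorem}\label{thm:crit}
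Two outerplanar problems on the same nodes whose unicycles have the same node sets have the same capacity region. An edge of an outerplanar problem is critical if and only if it belongs to a unicycle, that is, if and only if it is bidirectional or lies on a directed face.
\end{theorem}

\begin{IEEEproof}
The system \eqref{eq:rate}--\eqref{eq:match} is defined by the node sets of the unicycles alone, which proves the first statement. An edge that belongs to a unicycle is critical by Proposition~\ref{prop:AK}. Deleting any other edge leaves every unicycle intact. The node sets that contain a directed cycle are then unchanged, and so are the minimal ones. The new graph is outerplanar, so its capacity region is the same.
\end{IEEEproof}

In particular, the MAIS bound of an outerplanar problem determines its capacity region, even when the two differ. The next example, of the same kind as the one in \cite{AK}, shows that outerplanarity cannot be relaxed to planarity.

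\begin{example}
Delete node $6$ in Example~\ref{ex:six}, so that the sum rate is at most $2$. Now add the edge $5\to2$. The resulting graph is planar, with
\[
A_1=\{2,5\},\quad A_2=\{1,3,5\},\quad A_3=\{1,2,4\},\quad A_4=\{3,5\},\quad A_5=\{3,4\}.
\]
The two bits $x_1\oplus x_2\oplus x_5$ and $x_3\oplus x_4\oplus x_5$ serve all receivers, with receiver $3$ using their sum. The sum rate is $5/2$, so $5\to2$ is critical. It belongs to no unicycle, since both edges leaving node $2$ are bidirectional.
\end{example}

\begin{remark}
The graph in this example has treewidth three. We do not know whether the unicycle condition is necessary on all graphs of treewidth two.
\end{remark}

\section{A Junction Coding Scheme}\label{sec:ach}

We prove the achievability part of Theorem~\ref{thm:cap}. It suffices to treat rational solutions. After scaling, we assume that $s_j$, $f_C$, and $g_J$ are integers. We construct a code over a large finite field $\mathbb F$ of characteristic two in which message $j$ has at least as many symbols as the right side of \eqref{eq:rate}, and the index has as many as the left side of \eqref{eq:length}.

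\emph{Matrices.} For $C\in J$, assign $J$ to an edge of $C$ that joins the two nodes of $C\cap T_J$. A bidirectional link is in at most two junctions, one on each side, and we assign them to different edges. Thus each edge $e$ of $C$ receives at most one junction. Let $g_e$ be its weight, or zero if there is none. If $e^+$ is the edge following $e$ on $C$, then $g_e+g_{e^+}\le f_C$ by \eqref{eq:match}.

Choose $f_C\times g_e$ matrices $B_e$, for the edges $e$ of $C$, from disjoint sets of columns of a Vandermonde matrix. Then $[B_e\ B_{e^+}]$ has full column rank, so there is a matrix $L_e$ with
\begin{equation}\label{eq:LB}
L_eB_e=I,\qquad L_eB_{e^+}=0.
\end{equation}
Here and below, an edge is always regarded as an edge of a specified unicycle.

\emph{Messages.} Message $j$ consists of $s_j$ symbols, which are sent uncoded, and a vector $X_{C,j}\in\mathbb F^{f_C}$ for each $C\ni j$. These vectors are constrained as follows. Let $j\in T_J$, let $C$ and $C'$ be the members of $J$ through $j$, and let $e$ and $e'$ be their edges assigned to $J$. We require
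\[
L_eX_{C,j}=L_{e'}X_{C',j}=:Y_{J,j}.
\]
This imposes at most $g_J$ linear conditions, so the message space has the required dimension.

\emph{Encoding.} If the edge $e=(j\to k)$ of $C$ is assigned to $J$ and $T_J=\{j,k,l\}$, put $Z_e=Y_{J,l}$. If $e$ has no junction, $Z_e$ is void. Define
\[
\tilde X_{C,j}=X_{C,j}+B_eZ_e,\qquad D_e=\tilde X_{C,j}+\tilde X_{C,k}.
\]
The server conveys all the $D_e$. They sum to zero around each $C$, so $(|C|-1)f_C$ symbols suffice for $C$. Moreover, \eqref{eq:LB} gives
\begin{equation}\label{eq:shared}
L_eD_e=Y_{J,j}+Y_{J,k}+Y_{J,l},
\end{equation}
which is the same for the three members of $J$.

The incidence graph of unicycles and junctions is a forest. Indeed, by Lemma~\ref{lem:geom}, a cycle in it would give a closed nonbacktracking walk in the incidence tree of faces and their sides. Root each component at a unicycle. If $C$ has the parent junction $J$, assigned to $e$, then the $g_J$ independent combinations $L_eD_e$ are known from the parent of $J$ by \eqref{eq:shared}. They need not be sent. Each junction has two children, so $2\sum_Jg_J$ symbols are saved in all.

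\emph{Decoding.} Let $e^-=(i\to j)$ and $e$ be the edges of $C$ at $j$. Then
\[
X_{C,j}=D_{e^-}+X_{C,i}+B_{e^-}Z_{e^-}+B_eZ_e,
\]
and receiver $j$ knows $X_{C,i}$. It therefore suffices for it to find $Y_{J,l}$ whenever $j$ and $l$ are distinct nodes of $T_J$. This is immediate if $l\in A_j$. Otherwise $e=(j\to l)$ is an edge of a directed face $C\in J$, and \eqref{eq:LB} gives
\[
Y_{J,l}=L_e\tilde X_{C,l}=L_e\bigl(D_e+D_{e^-}+X_{C,i}+B_{e^-}Z_{e^-}\bigr).
\]
The only unknown is $Z_{e^-}$, which is void or equals $Y_{J',l'}$ with $T_{J'}=\{i,j,l'\}$. The faces $T_J$, $C$, $T_{J'}$ are consecutive around $j$. Repeating the argument for $Y_{J',l'}$ continues around $j$ in the same direction. Since $j$ lies on the circle, the recursion terminates. \hfill$\blacksquare$

\section{The Converse}\label{sec:conv}

Fix a $(t_1,\ldots,t_n,r)$ code and let the messages be independent and uniform. For $S\subseteq V$, let $H(S)$ be the entropy of the messages in $S$ given the index, divided by $r$. Conditional entropy and mutual information are defined from $H$ in the usual way. With $R_j=t_j/r$,
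\begin{equation}\label{eq:fd}
H(j\mid A_j)=0,\qquad H(j)\le R_j,\qquad H(V)\ge\sum_jR_j-1.
\end{equation}

\subsection{Duality}

Consider maximizing $\sum_Cf_C-\sum_Jg_J$ over nonnegative $f_C$ and $g_J$, subject to \eqref{eq:match} and
\[
\sum_{C\ni j}f_C-\sum_{J:\,j\in T_J}g_J\le R_j,\qquad j\in V.
\]
Suppose the maximum is at least $H(V)$. Let $s_j$ be the slack in the $j$th constraint. Then \eqref{eq:rate} holds, and the left side of \eqref{eq:length} equals $\sum_jR_j-(\sum_Cf_C-\sum_Jg_J)\le1$. This proves the converse.

Let $y_j\ge0$ be the multiplier of the $j$th constraint, and write the multiplier of \eqref{eq:match} as $y_j-z_C(j)\ge0$. The dual program minimizes $\sum_jy_jR_j$ subject to $z_C(C)\ge1$ for every unicycle and
\begin{equation}\label{eq:dual}
\sum_{C\in J}z_C(C\cap T_J)\le1+y(T_J)
\end{equation}
for every junction.

We may assume that each $z_C$ is a probability vector. To see this, replace $z_C$ by a probability vector below $z_C^+$. If none of the six entries in \eqref{eq:dual} was negative, the inequality persists. Otherwise one of them is now zero, and \eqref{eq:dual} holds automatically: bound the other entry of that unicycle by $y$, the two entries on the side opposite that other entry by $y$, and the remaining two together by $1$. We may also replace $y_j$ by $\min\{y_j,1\}$. If $y_j=1$ for some $j\in T_J$, bound the two entries on the side opposite $j$ by $y$ and each other pair by $1$.

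By \eqref{eq:fd}, it remains to prove
\begin{equation}\label{eq:main}
H(V)\le\sum_jy_jH(j)
\end{equation}
whenever $y\in[0,1]^V$ and there are probability vectors $z_C\le y$ that satisfy \eqref{eq:dual}.

\subsection{Weights on Links}

We first add side information, which preserves \eqref{eq:fd}. In each face that is not directed, order the nodes consistently with the one-way edges on its boundary. Add all missing sides and the diagonals of a triangulation, as one-way edges that follow this order. No directed face is created, so the unicycles and junctions are unchanged. From now on, \emph{every side of a face is a link, and every face is directed or a triangle}.

\begin{lemma}\label{lem:p}
There are numbers $p_\eps$, one for each link $\eps=\{i,j\}$, with the following properties.
\begin{itemize}
\item[(P1)] $(1-y_i-y_j)^+\le p_\eps\le1-\max\{y_i,y_j\}$, and $p_\eps=0$ if $\eps$ is bidirectional.
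\item[(P2)] For every triangular face $T$, the $p_\eps$ of its sides sum to at least $2-y(T)$.
\item[(P3)] Every directed face carries a probability vector $z\le y$ with $p_\eps\le1-z(\eps)$ for each of its sides.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Let $\eps=\{i,j\}$ be a side of a face $F$, counting the exterior as a face that is not directed. Define
\[
m(F,\eps)=\min\{1-y_i,\ 1-y_j,\ 1-z_C(\eps)\},
\]
where $C=\eps$ if $\eps$ is bidirectional and $C=F$ if $F$ is directed. The third term is omitted otherwise. Let $p_\eps$ be the smaller of the values given by the two faces at $\eps$. Then (P1) and (P3) hold.

For a triangular face $T$, let $F_\eps$ be the face across its side $\eps$. We claim that
\begin{equation}\label{eq:outer}
\sum_{\eps\subset T}m(F_\eps,\eps)\ge2-y(T).
\end{equation}
If one term equals $1-y_i$, add the lower bound in (P1) for the side opposite $i$. Otherwise the three terms come from three unicycles that form a junction, and \eqref{eq:outer} is \eqref{eq:dual}.

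Now let the $z_C$ vary over all probability vectors below $y$ for which \eqref{eq:outer} holds at every triangle, and choose them to maximize $\sum_\eps p_\eps$. Call a triangle $T$ \emph{deficient} if it violates (P2). By \eqref{eq:outer}, such a triangle is directed and has a side $\eps$, opposite a node $k$, with
\[
p_\eps=z_T(k)<m(F_\eps,\eps).
\]
Deficiency and the lower bounds in (P1) for the other two sides give $p_\eps<y_k$. Since $y(T)\ge1$, the $p$-values of the three sides sum to less than $1$. Hence another side $\eps'$, opposite a node $k'$, has $p_{\eps'}<z_T(k')$.

Moving a little mass of $z_T$ from $k'$ to $k$ increases $p_\eps$ and changes no other $p$-value. By maximality, this move must violate \eqref{eq:outer} for the triangle across $\eps'$. So that triangle is also deficient, and the move lowers $m(T,\eps')$.

Thus each deficient triangle points across a side $\eps'$ to another one. The faces form a tree, so if deficient triangles exist, two of them point to each other. On their common side $\eps'=\{i,j\}$, the value $p_{\eps'}$ is below the third term in both minima, and so equals $1-\max\{y_i,y_j\}$. But then a small move does not lower $m(T,\eps')$, a contradiction.
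\end{IEEEproof}

The following proposition gives \eqref{eq:main} and completes the proof of Theorem~\ref{thm:cap}.

\begin{proposition}\label{prop:ineq}
Let $G$ be an outerplanar graph in which every side of a face is a link and every face is directed or a triangle. Let $y\in[0,1]^V$ and $(p_\eps)$ satisfy (P1)--(P3). If $H(j\mid A_j)=0$ for all $j$, then $H(V)\le\sum_jy_jH(j)$.
\end{proposition}

The proof is given in the Appendix. If $y_j$ were the probability that $j$ lies in a random set meeting all directed cycles, the inequality would be an average of MAIS bounds. The number $p_\eps$ stands for the probability that such a set misses both ends of $\eps$. In general no such random set exists, and we have only a distribution on each link. The proof combines these distributions one face at a time.

\appendix[Proof of Proposition~\ref{prop:ineq}]

All random choices below are made on the unit interval, so events can be split into parts of any desired probability.

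\subsection{Pieces and Words}

Let $u\to v$ be an edge. A \emph{piece} on the link $\{u,v\}$ is the set $P$ of all nodes strictly on one side of it. Put
\[
M_u=A_u\cap P,\qquad M_v=A_v\cap P,\qquad K(P)=\sum_{j\in P}y_jH(j).
\]
A \emph{word} is a list of letters consisting of $u$, $v$, and possibly $M_u$ and $M_v$, in some order, followed by $P$. Its \emph{cost} is the sum, over the letters other than $u$ and $v$, of the entropy of the letter given the earlier ones. By the chain rule, the cost equals
\begin{equation}\label{eq:cost}
H(P,u,v)-H(u\mid\text{earlier letters})-H(v\mid\text{earlier letters}).
\end{equation}

For a pair of bits $\chi=\chi_u\chi_v$, let $c(\chi)$ be the cost of the following word:
\[
11:\ u,v,P;\qquad 10:\ u,M_v,v,P;\qquad 01:\ v,M_u,u,P;\qquad 00:\ M_u,u,M_v,v,P.
\]
Let $b(\chi)$ be the cost of the word that lists $u$ and $M_u$, then $v$ and $M_v$, and then $P$. Here a node precedes its own set $M$ if its bit is $1$, and follows it if its bit is $0$. Define $a(\chi)$ in the same way, with $v$ and $M_v$ listed first.

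By \eqref{eq:cost}, \emph{$a$ and $b$ are affine functions of $\chi$}. The difference $\phi=b-c$ satisfies
\[
\phi(00)=0,\quad\phi(10)=I(v;M_u\mid u,M_v),\quad\phi(01)=I(v;M_u),\quad\phi(11)=I(v;M_u\mid u).
\]
Hence $c\le b$. By symmetry, $c(\chi)\le a(\chi)$ for $\chi\ne00$.

Let $\mu^q$ be the law of a pair with mean $(y_u,y_v)$ and $\mu^q(00)=q$. Thus
\[
\mu^q(10)=1-y_v-q,\qquad\mu^q(01)=1-y_u-q,\qquad\mu^q(11)=y_u+y_v-1+q.
\]
Write $p$ for the weight of the link $\{u,v\}$, and $\kappa=\mu^p(11)$.

\begin{definition}
The piece $P$ is \emph{good} if there are a random pair $\chi$ with mean $(y_u,y_v)$ and an event $B$ such that $\chi\neq00$ on $B^c$,
\[
\Prob(B)\ge p,\qquad\Prob(\chi=11,\,B^c)\le\kappa,\qquad
K(P)\ge\E\bigl[b(\chi)1_B+c(\chi)1_{B^c}\bigr].
\]
\end{definition}

\begin{lemma}\label{lem:good}
If $P$ is good, then there is $p'\le p$ such that $\mu^{p'}$ is a probability law and
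\begin{equation}\label{eq:plain}
K(P)\ge\E_{\mu^{p'}}c .
\end{equation}
Moreover, for every $q\in[p',p]$ there are $r_1,r_2\ge0$, with $r_1\le q$ and $r_1+r_2\le\mu^q(11)$, such that
\begin{equation}\label{eq:star}
K(P)\ge\E_{\mu^q}c-r_1\bigl[c(00)+c(11)-c(10)-b(01)\bigr]-r_2I(u;v).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Since $b$ is affine, we may recouple the two bits on $B$, keeping their means, so that one of $00$ and $11$ does not occur on $B$. Then $\Prob(00)=0$ or $\Prob(11)\le\kappa$. In both cases $p'=\Prob(00)\le p$, and \eqref{eq:plain} follows from $c\le b$.

Put $\mu=\mu^q$ and $\zeta_\chi=\Prob(\chi,B^c)$, and let
\[
r_1=(\zeta_{10}-\mu(10))^+,\qquad r_2=(\zeta_{01}-\mu(01))^+.
\]
Then $r_1\le q-p'\le q$. The four bounds
\[
\zeta_{11}\le\mu(11),\quad\zeta_{10}+\zeta_{11}\le y_u,\quad\zeta_{01}+\zeta_{11}\le y_v,\quad\zeta_{10}+\zeta_{01}+\zeta_{11}\le1-q
\]
together say that $r_1+r_2+\zeta_{11}\le\mu(11)$. As $b$ is affine and $\phi\ge0$,
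\[
K(P)\ge\E_\mu b-\sum_\chi\zeta_\chi\phi(\chi)\ge\E_\mu c-r_1[\phi(10)-\phi(11)]-r_2[\phi(01)-\phi(11)].
\]
The first bracket equals the bracket in \eqref{eq:star}, because $b(00)+b(11)=b(10)+b(01)$. The second is at most $I(u;v)$.
\end{IEEEproof}

On a bidirectional link $p=0$, and goodness is equivalent to \eqref{eq:plain} with $p'=0$. It then does not matter which endpoint is called $u$, and the pair $00$ never occurs.

We shall prove that every piece is good. This implies the proposition. Take a side $\{u,v\}$ of the $n$-gon and $P=V\setminus\{u,v\}$. In the word defining $c(\chi)$, a node with bit $0$ is listed after all its in-neighbors. So \eqref{eq:cost} gives
\[
c(\chi)\ge H(V)-\chi_uH(u)-\chi_vH(v).
\]
Averaging and using \eqref{eq:plain} yields $H(V)\le\sum_jy_jH(j)$.

\subsection{The Inductive Step}

The empty piece is good: all costs vanish, and we take $B$ to be the sure event. Let $P$ be nonempty, and let $v=w_0,w_1,\ldots,w_k=u$ be the boundary of the face at $\{u,v\}$ on the side of $P$. Then $P$ is the disjoint union of the \emph{inner nodes} $w_1,\ldots,w_{k-1}$ and smaller pieces $P_i$ on the links $\{w_{i-1},w_i\}$.

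By induction, each $P_i$ is good. Let $c_i$ and $b_i$ be its costs and $p_i$ the weight of its link. Let $p_i'$ and $\mu_i=\mu^{p_i'}$ be as in Lemma~\ref{lem:good}. The set $M_u$ consists of $A_u\cap P_k$, together with $w_{k-1}$ if $w_{k-1}\to u$. The set $M_v$ is described similarly.

We compare costs by \emph{merging}. Choose a word for each $P_i$, and arrange all their letters in one list in which each node $w_i$ appears once. Every letter that is not a node must follow all letters that precede it in its own word. Charge each letter other than $u$ and $v$ its entropy given the earlier letters. Then:
\begin{itemize}
\item The letters of $P_i$ that are not nodes are charged at most the cost of its word.
\item An inner node $w_i$ is charged at most $H(w_i)$. It is charged nothing if it follows all its in-neighbors.
\item The total charge has the form \eqref{eq:cost}. It is therefore at least the cost of a given word for $P$, provided that whatever precedes $u$ in that word precedes $u$ in the list, and likewise for $v$.
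\end{itemize}

\subsection{Triangular Faces}

Let $k=2$, $w=w_1$, and $T=\{u,v,w\}$. A \emph{state} assigns a bit to each node of $T$, with no bidirectional side of $P_1$ or $P_2$ receiving $00$. Its \emph{price} is
\[
D=c_1+c_2+\chi_wH(w),
\]
where $c_i$ is evaluated at the bits on its link. As before, $\chi=\chi_u\chi_v$. Merging gives the following facts.
\begin{itemize}
\item[(F1)] If $\chi_w=1$, then $D\ge b(\chi)$ and $D\ge a(\chi)$.
\item[(F2)] If $\chi_w=0$ and $\chi\ne00$, then $D\ge c(\chi)$.
\item[(F3)] If $\chi_w=\chi_u=0$ and $u\to w$, or if $\chi_w=\chi_v=0$ and $w\to v$, then $D\ge b(\chi)$. The same holds for $a(\chi)$ with $u$ and $v$ exchanged.
\end{itemize}
For (F1), list $w$, then the rest of one word, and then the rest of the other. When $\chi_w=0$, list the letters that precede $w$ in either word, then $w$, which is charged nothing, and then the remaining letters. For (F2), start this list with the ends of $\{u,v\}$ that have bit $1$. In the first case of (F3), start it with $M_u,u$. In the second, finish the word of $P_2$ before listing $v$.

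\emph{Case 1: $p+p_1'+p_2'\ge2-y(T)$.} Choose a random state with laws $\mu_1$ and $\mu_2$ on the two links, so that $\E D\le K(P)$. Given $\chi_w=1$, make $\chi_u$ and $\chi_v$ as positively correlated as possible. Given $\chi_w=0$, make them as negatively correlated as possible. With $\eta=p_1'+p_2'-(1-y_w)$, we have
\[
\Prob(\chi_w=0,\chi=00)=\eta^+,\qquad\Prob(\chi_w=0,\chi=11)=(-\eta)^+\le\kappa .
\]

Suppose first that $T$ is not directed. We may assume that $v\to w$ and $w\to u$ are not both one-way edges. Otherwise $\{u,v\}$ is bidirectional, and we exchange the names of $u$ and $v$. Let $B$ be the event on which (F1) or (F3) gives $D\ge b(\chi)$. On $B^c$, the bit $\chi_u$ can vanish only if $w\to u$ is one-way, and $\chi_v$ can vanish only if $v\to w$ is one-way. So one of these two bits equals $1$ throughout $B^c$. Hence $\Prob(B)\ge1-\max\{y_u,y_v\}\ge p$, and $P$ is good by (F2).

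Now suppose that $T$ is directed. Property (P3) gives
\[
p\le y_w,\qquad p_1'\le y_u,\qquad p_2'\le y_v,\qquad p+p_1'+p_2'\le1.
\]
If $\eta\le0$, take $B=\{\chi_w=1\}$. If $\eta>0$, the all-one state has probability
\[
\min\{\mu_1(11),\mu_2(11)\}=\eta+\min\{y_v-p_2',\,y_u-p_1'\}\ge\eta.
\]
Pair probability $\eta$ of it with the all-zero state. By (F1) and (F3), the two prices sum to at least
\[
a(11)+a(00)=a(10)+a(01)\ge c(10)+c(01).
\]
We may thus reset $\chi$ to $10$ and $01$ on these two events. Let $B$ be the remaining part of $\{\chi_w=1\}$. Then $\Prob(B)=y_w-\eta=1-p_1'-p_2'\ge p$, and $P$ is good.

\emph{Case 2: $p+p_1'+p_2'<2-y(T)$.} By (P2), there are $q_i\in[p_i',p_i]$ with $p+q_1+q_2=2-y(T)$. Consider the laws $\mu^p$, $\mu^{q_1}$, and $\mu^{q_2}$ on the three sides. For each side, give the state in which only its two ends have bit $1$ the probability of $11$ under that side's law. Give the complementary state the probability of $00$. These six numbers sum to $1$. Each node $j$ has bit $1$ with probability
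\[
(p+q_1+q_2)+y(T)+y_j-2=y_j.
\]
So the random state has the prescribed law on all three sides. Each of the six states has $D\ge c(\chi)$ by (F1) and (F2).

We show that $K(P)\ge\E c(\chi)$. Then $P$ is good with $B=\{\chi=00\}$. By \eqref{eq:star}, it suffices to show that the expected surplus $\E[D-c(\chi)]$ covers the correction terms of $P_1$ and $P_2$.

Fix $i$. Let $\{x,w\}$ be the link of $P_i$, let $x'$ be the third node of $T$, and let $P'$ be the other subpiece. Put
\[
M=A_w\cap P_i,\qquad N=A_w\cap(P'\cup\{x'\}).
\]
Let $\sigma_1$ be the surplus of the state in which $x$ and $w$ have bit $1$, and $\sigma_0$ that of the state in which only $x'$ has bit $1$. These states have probabilities $\mu^{q_i}(11)$ and $q_i$. The two values of $i$ involve different states. Since $r_1\le q_i$ and $r_1+r_2\le\mu^{q_i}(11)$, it is enough to prove that $\sigma_1\ge I(x;w)$ and, when $q_i>0$, that
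\begin{equation}\label{eq:surplus}
\sigma_0+\sigma_1\ge c_i(00)+c_i(11)-c_i(10)-b_i(01).
\end{equation}

In the first state, list $x$, then $w$, then the rest of the word of $P'$, and finally $P_i$. This shows that
\begin{equation}\label{eq:s1}
\sigma_1\ge I(x;w)+\bigl[c_i(11)-H(P_i\mid x,w,N)\bigr].
\end{equation}
The bracket is nonnegative, so $\sigma_1\ge I(x;w)$.

Now let $q_i>0$, so that the link $\{x,w\}$ is one-way. In the second state, begin the list with $x'$ and $A_w\cap P'$, which together contain $N$, and end it with $P'$.

If $w\to x$, insert the word of $c_i(10)$, charging $w$ at most $H(w\mid N)$. This gives
\[
\sigma_0\ge c_i(00)-c_i(10)-H(w\mid N).
\]
Since $w$ is determined by $M$ and $N$,
\[
H(w\mid N)+H(P_i\mid x,w,N)\le H(M\mid N)+H(P_i\mid M,w,x)\le b_i(01).
\]

If $x\to w$, insert the word of $b_i(01)$, charging $w$ at most $H(w\mid x,N)$. This gives
\[
\sigma_0\ge c_i(00)-b_i(01)-H(w\mid x,N).
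\]
Since $w$ is determined by $M$, $N$, and $x$,
\[
H(w\mid x,N)+H(P_i\mid x,w,N)\le H(M\mid x,N)+H(P_i\mid M,w,x)\le c_i(10).
\]
In both cases, adding \eqref{eq:s1} gives \eqref{eq:surplus}.

\subsection{Longer Faces}

Let $k\ge3$. The face is directed, so its sides are the one-way edges $u\to v$ and $w_{i-1}\to w_i$. Abbreviate $y_{w_i}$ to $y_i$. We give each link $i$ its own pair of bits $\chi_i^-\chi_i^+$ with law $\mu_i$, the bits referring to $w_{i-1}$ and $w_i$, respectively. The two bits at an inner node need not agree. We set $\chi_v=\chi_1^-$ and $\chi_u=\chi_k^+$.

\emph{Step 1: A coupling.} We construct these pairs together with a label $L\in[0:k]$ such that
\begin{itemize}
\item[(i)] $L=i-1$ implies $\chi_i^-=1$, and $L=i$ implies $\chi_i^+=1$;
\item[(ii)] if link $i<k$ has the pair $01$, then $\chi_{i+1}^-=1$;
\item[(iii)] $\Prob(0<L<k)\ge p$.
\end{itemize}
Let $z_0,\ldots,z_k$ be the vector in (P3). Put $\lambda_0=z_0$ and
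\[
\lambda_i=\min\{y_i,\ 1-p_i'-\lambda_{i-1},\ 1-\Lambda_{i-1}\},\qquad\Lambda_i=\lambda_0+\cdots+\lambda_i .
\]
The first two terms in the minimum are at least $\mu_i(01)$. Hence $\lambda_i\ge0$, and $\lambda_i\ge\mu_i(01)$ whenever $\Lambda_i<1$.

With $\Lambda_{-1}=0$, we have $\Lambda_i=\min\{\Lambda_{i-1}+y_i,\ \Lambda_{i-2}+1-p_i',\ 1\}$. Induction then gives $\Lambda_i\ge z_0+\cdots+z_i$. So $\Lambda_k=1$ and $\lambda_k\le z_k$. Let $L$ have law $\lambda$. Then (iii) holds because $z_0+z_k\le1-p$.

Choose the pairs in order. Let $E_0=\{L=0\}$, and let $E_i$ be the event that $L=i$ or link $i$ has the pair $01$. We maintain that $\Prob(E_i)\le y_i$, and that $E_i=\{L=i\}$ whenever $\Lambda_i<1$. At link $i$, we need $\chi_i^-=1$ on $E_{i-1}$ and $\chi_i^+=1$ on $\{L=i\}$.

If $\lambda_i=0$, this is possible because $\Prob(E_{i-1})\le y_{i-1}$. If $\lambda_i>0$, then $\Lambda_{i-1}<1$, so $E_{i-1}=\{L=i-1\}$. Assign $01$ to as much of $\{L=i\}$ as $\mu_i$ allows, and $11$ to the rest of it. The unused probability of pairs with $\chi_i^-=1$ is
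\[
y_{i-1}-(\lambda_i-\mu_i(01))^+\ge\lambda_{i-1},
\]
since $\lambda_{i-1}+\lambda_i\le1-p_i'=y_{i-1}+\mu_i(01)$. Use it to cover $E_{i-1}$, and complete the assignment arbitrarily.

In both cases $\chi_i^+=1$ on $E_i$, so $\Prob(E_i)\le y_i$. If $\Lambda_i<1$, then $\lambda_i\ge\mu_i(01)$, so the pair $01$ occurs only within $\{L=i\}$. This completes the construction.

\emph{Step 2: Prices.} Let $M_i^-$ and $M_i^+$ be the sets of in-neighbors of $w_{i-1}$ and $w_i$ in $P_i$, and put $N_i=M_i^+\cup\{w_{i-1}\}$. The in-neighbors of an inner node $w_i$ form the set $N_i\cup M_{i+1}^-$. Define
\[
D=\sum_{i=1}^kc_i(\chi_i^-\chi_i^+)+\sum_{i=1}^{k-1}\bigl[\chi_i^+I(w_i;N_i)+\chi_{i+1}^-H(w_i\mid N_i)\bigr].
\]
Both bits at $w_i$ have mean $y_i$, so \eqref{eq:plain} gives $\E D\le K(P)$. We claim that
\begin{equation}\label{eq:sweep}
D\ge a(\chi)\ \text{ always},\qquad D\ge b(\chi)\ \text{ if }0<L<k.
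\end{equation}

Fix an outcome. Suppose that $\chi_i^+=1$ and $\chi_{i+1}^-=0$ at an inner node. By (ii), link $i$ has the pair $11$. Changing this pair to $10$ does not increase $D$, because
\[
c_i(10)-c_i(11)=I(w_i;M_i^+\mid w_{i-1})\le I(w_i;N_i).
\]
After all such changes, each inner node is of one of three kinds, according to its bits $(\chi_i^+,\chi_{i+1}^-)$:
\begin{itemize}
\item If they are $(1,1)$, then $D$ contains $H(w_i)$. We list $w_i$ at the very start.
\item If they are $(0,1)$, then $D$ contains $H(w_i\mid N_i)$. We list $w_i$ after $N_i$.
\item If they are $(0,0)$, we list $w_i$ after $N_i$ and $M_{i+1}^-$, at no charge.
\end{itemize}

To \emph{process} link $i$, list $M_i^-$ if $\chi_i^-=0$, then $w_{i-1}$ unless it is already listed, and then $M_i^+$ if $\chi_i^+=0$. List each $P_i$ as soon as both ends of its link are listed. Process the links in increasing order. List $u$ just before processing link $k$ if $\chi_u=1$, and just after it otherwise.

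This is a valid merge. Indeed, a link with $\chi_i^+=1$ ends at $u$ or at a node listed at the start. The total charge is at most $D$. Since $k\ge3$, the node $w_1$ is listed no later than the processing of link $2$, so $v$ and $P_1\supseteq M_v$ precede $u$. If $\chi_v=0$, then $M_v=M_1^-$ precedes $v$. If $\chi_u=0$, then $M_u=N_k$ precedes $u$. Hence $D\ge a(\chi)$.

If $0<L<k$, then $w_L$ is listed at the start by (i). We may then process links $L+1,\ldots,k$ first and links $1,\ldots,L$ afterwards. Now $u$ and $M_u$ precede $v$, so $D\ge b(\chi)$. This proves \eqref{eq:sweep}.

\emph{Step 3: The event $B$.} Let $B_0=\{0<L<k\}$. By (i), $\chi\ne00$ on $B_0^c$, so
\[
\theta=\E\bigl[(\chi_u+\chi_v-1)1_{B_0^c}\bigr]\ge0.
\]
If $\theta\le\kappa$, let $B=B_0$. Otherwise, the identity $\E[\chi_u+\chi_v-1]=\kappa-p$ shows that
\[
\Prob(\chi=00,\,B_0)\ge p+\theta-\kappa.
\]
In that case, obtain $B$ by removing probability $\theta-\kappa$ of these outcomes from $B_0$. In both cases $\Prob(B)\ge p$ and
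\[
\E\bigl[(\chi_u+\chi_v-1)1_{B^c}\bigr]=\min\{\theta,\kappa\}.
\]
By \eqref{eq:sweep}, $K(P)\ge\E[b(\chi)1_B+a(\chi)1_{B^c}]$. Since $a$ is affine, we may recouple the bits on $B^c$ so that $00$ does not occur there. Then $\Prob(\chi=11,\,B^c)=\min\{\theta,\kappa\}$, and $a\ge c$ on $B^c$. Thus $P$ is good, which completes the induction. \hfill$\blacksquare$

\end{document}
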